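\documentclass[11pt,reqno,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\va}{\bm{a}}
\newcommand{\one}{\bm{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\St}{\mathsf{St}}
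\newcommand{\Wk}{\mathsf{Wk}}
\newcommand{\ip}[1]{\langle #1\rangle_n}
\newcommand{\supT}{\sup_{t\in[0,T]}}
\newcommand{\supH}{\sup_{H\in\cH}}

\title{\bf Sharp Size-Transfer Rates for Neural ODEs on Sparse Random Graphs: Arbitrary Graphons and Parameter Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Graph Neural Differential Equation (GNDE) on an $n$-node random graph with sparsity parameter $\alpha_n$ approximates an equation on the underlying graphon. Yan, Wang and Tang proved trajectory-wise convergence at rate $(\alpha_n n)^{-1/2}$ for fixed filters, assuming a piecewise Lipschitz graphon, degrees bounded below, and $\alpha_n n\gtrsim\log n$. We prove convergence, with an explicit rate, for \emph{every} graphon whenever $\alpha_n n\to\infty$. If degrees are bounded below, we obtain the rate $(\alpha_n n)^{-1/2}$ with high probability at every sparsity level, with no continuity assumption, and \emph{simultaneously for all filters} in a bounded Lipschitz class. Trained filters are therefore covered. For smooth activations, the loss and the parameter gradients then converge at the faster rate $n^{-1/2}+(\alpha_n n)^{-1}$. The previous gradient bound, $(\alpha_n\sqrt n)^{-1}$, does not tend to zero when $\alpha_n\le n^{-1/2}$. Lower bounds show that our rates are optimal in the worst case.
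\end{abstract}

\section{Introduction}

A Neural ODE \citep{chen} replaces the layers of a residual network by the flow of a learned vector field. Taking this field to be a Graph Neural Network (GNN) gives a Graph Neural Differential Equation (GNDE) \citep{poli}. Each evaluation of the field sends a message along every edge, so one would like to train on a small graph and use the result on a large one. Graphons \citep{lovasz} provide a model in which this can be justified: both graphs are sampled from one kernel, and both GNDEs approximate one Graphon Neural Differential Equation (Graphon-NDE).

\citet{ykt} proved this approximation for deterministic graph sequences, and \citet{ywt} proved it for sparse random graphs. The main result of the latter paper (their Theorem~3) bounds the trajectory error by $\mathcal O((\alpha_n n)^{-1/2})$ with high probability. It requires a piecewise Lipschitz graphon, a degree function bounded below, average degree at least of order $\log n$, and filters chosen before the graph is drawn. Their bound for parameter gradients (their Theorem~5) has order $(\alpha_n\sqrt n)^{-1}$. Their experiments suggest the rate $n^{-1/2}$ even at $\alpha_n=n^{-1/2}$, and they leave sharper bounds open.

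We weaken these hypotheses and determine the optimal rates. Let $\mL$ be the normalized adjacency matrix, $\cL$ its graphon analogue, and $\cS$ the evaluation of a function at the sampled nodes. In place of a spectral-norm estimate for $\mL$, we study the \emph{sampling defect} $\xi(\varphi):=\mL\cS\varphi-\cS\cL\varphi$ of a deterministic function $\varphi$. Losses and parameter gradients are averages over nodes, so we also follow the averages of errors against test functions $\psi$. If a random vector $x$ approximates $\varphi$ with error $e=x-\cS\varphi$, the symmetry of $\mL$ gives
\begin{equation}\label{eq:decomp}
\ip{\cS\psi,\mL x-\cS\cL\varphi}
=\underbrace{\ip{\cS\cL\psi,e}}_{\text{(I) inherited error}}
+\underbrace{\ip{\xi(\psi),e}}_{\text{(II) product of errors}}
+\underbrace{\ip{\cS\psi,\xi(\varphi)}}_{\text{(III) averaged defect}},
\end{equation}
where $\ip{x,y}=n^{-1}\sum_ix_iy_i$. Term (I) is again an average against a deterministic function. Term (II) has order $(\alpha_n n)^{-1}$ once each factor has order $(\alpha_n n)^{-1/2}$, however $e$ depends on the graph. Term (III) is a centered edge statistic plus a quadratic remainder. These facts lead to a closed Gr\"onwall inequality for averaged errors.

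\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Arbitrary graphons and sparsity.} Trajectories converge for every graphon as soon as $\alpha_n n\to\infty$. The bound depends on the graphon only through its degree distribution (Theorem~\ref{thm:all}).
\item \textbf{Uniform forward and adjoint convergence.} If degrees are bounded below, states and adjoints converge at rate $(\alpha_n n)^{-1/2}$ on one event of high probability that serves all times and all filters (Theorems~\ref{thm:forward} and~\ref{thm:adjoint}).
\item \textbf{Faster rates for losses and parameter gradients.} In the same setting, and for smooth activations, these converge at rate $n^{-1/2}+(\alpha_n n)^{-1}$ (Theorem~\ref{thm:weak}). This gives a transfer guarantee for trained filters (Corollary~\ref{cor:train}).
\item \textbf{Optimality.} The rates are attained, the condition $\alpha_n n\to\infty$ is necessary, and the faster gradient rate can fail if the activation only has a Lipschitz derivative (Theorem~\ref{thm:lower}).
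\end{itemize}

\paragraph{Related work.}
\emph{1) Size transferability of GNNs.} For finite-depth networks, the rate $(\alpha_n n)^{-1/2}$ is due to \citet{kbv}. Their proof, like that of \citet{ywt}, uses spectral concentration of $\mL$, which fails for sufficiently sparse graphs \citep{llv}. \citet{levie} treats arbitrary graphons through the cut distance, with slower rates, and \citet{crr} compare graph and graphon gradients for Lipschitz graphons. Recently, \citet{kv} bounded the excess risk of finite-depth graph convolutional networks trained on one graph. For $\alpha_n n\gtrsim\log n$, they obtain a transferability error $(\alpha_n n)^{-1/2}$ and an estimation error $\sqrt{\log n}/\min\{\alpha_n n,\sqrt n\}$. For smooth activations and losses, Theorem~\ref{thm:weak} replaces the sum of these by $n^{-1/2}+(\alpha_n n)^{-1}$. Their framework also includes nonsmooth losses and other architectures, which we do not treat.

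\emph{2) Mean-field limits on random graphs.} Evaluating the consistency error along the limiting solution is a classical device \citep{sznitman}. It has been applied under the condition $\alpha_n n\to\infty$ to interactions with a deterministic normalization \citep{bcw}; see also \citet{or}. Here the normalization uses the realized degrees, which may vanish or be far from their means.

\emph{3) Errors of averaged quantities.} That averages can converge faster than paths is familiar from stochastic numerics \citep{tt}. The closest precedent for our rate is \citet{dk}. They prove the sharp order $n^{-1/2}+(\alpha_n n)^{-1}$ for block averages of Markov processes on stochastic block models with polynomially growing degrees. For the mean of a linear autoregression on a sparse graphon that is bounded below, \citet{ll} prove a central limit theorem and report a bias of order $\log n/(\alpha_n n)$ when $\alpha_n n\gtrsim\log n$. We prove the faster rate for nonlinear, degree-normalized dynamics and their adjoints, at all sparsity levels and uniformly in the filters.

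\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:upper} states the upper bounds and Section~\ref{sec:lower} the lower bounds. The proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
We use the index sets $[n]=\{1,\dots,n\}$ and $\mathbb Z_K=\{0,\dots,K-1\}$. For a vector or matrix with $n$ rows, $\|\cdot\|_n$ is $n^{-1/2}$ times the Frobenius norm. The $f$-th column of $\mX$ is $\mX_f$, and its $i$-th row is $\mX_{i,:}$. The largest absolute entry is $\|\cdot\|_{\max}$, and $\odot$ is the entrywise product. All functions are measurable. The symbol $\lesssim$ hides an absolute constant.

\subsection{Graphs and graphons}
Let $P$ be a probability measure on $I=[0,1]$. A graphon is a symmetric function $W:I^2\to[0,1]$, with degree function $d(u):=\int W(u,v)\,dP(v)$. Put $I_+:=\{d>0\}$. Throughout, $n\ge2$ and $\alpha_n\in(0,1]$ are arbitrary, and
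\[
\lambda:=\alpha_n(n-1).
\]
The points $U=(u_1,\dots,u_n)$ are independent with law $P$. Given $U$, the variables $w_{ij}=w_{ji}$, $i<j$, are independent Bernoulli with means $\alpha_nW(u_i,u_j)$, and $w_{ii}=0$. Let $D_i:=\sum_jw_{ij}$. We write $\cS\varphi:=(\varphi(u_i))_{i\in[n]}$, $P_n\varphi:=n^{-1}\sum_i\varphi(u_i)$ and $P\varphi:=\int\varphi\,dP$.

\subsection{Normalized operators}
Reading a fraction with zero denominator as zero, set
\[
\mL_{ij}:=\frac{w_{ij}}{\sqrt{D_iD_j}},\qquad
\cL\varphi(u):=\int\frac{W(u,v)\varphi(v)}{\sqrt{d(u)d(v)}}\,dP(v),\qquad
\cM a(u):=\int\frac{W(u,v)a(v)}{d(u)}\,dP(v).
\]
Let $\pi$ be the measure with density $d$ with respect to $P$. Then $\cM$ is a Markov operator on $I_+$ that preserves $\pi$. By Jensen's inequality it is a contraction on $L^2(\pi)$. Since
\begin{equation}\label{eq:conj}
\cL(\sqrt d\,a)=\sqrt d\,\cM a,
\end{equation}
$\cL$ is a positivity-preserving contraction on $L^2(P)$. In the same way, $\|\mL x\|_n\le\|x\|_n$ on every graph. Recall that $\xi(\varphi)=\mL\cS\varphi-\cS\cL\varphi$, which is linear in $\varphi$.

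\section{Graph and Graphon Neural Differential Equations}\label{sec:model}

\subsection{Forward equations}
We use the architecture of \citet{ywt}, with $L$ layers, $F$ features and filters of length $K$. A filter $H$ consists of real functions $h^{(\ell)}_{fgk}(t)$ on $[0,T]$, where $\ell\in[L]$, $f,g\in[F]$ and $k\in\mathbb Z_K$. The GNDE is
\begin{equation}\label{eq:gnde}
\begin{gathered}
\mX^{(0)}=\mX,\qquad
\widetilde\mX^{(\ell)}_f=\sum_{g,k}h^{(\ell)}_{fgk}\mL^k\mX^{(\ell-1)}_g,\qquad
\mX^{(\ell)}=\sigma(\widetilde\mX^{(\ell)}),\\
\tfrac{d}{dt}\mX=\mX^{(L)},\qquad \mX(0)=\cS\cZ .
\end{gathered}
\end{equation}
The Graphon-NDE is the same system with $\cL$ in place of $\mL$ and initial value $\cZ:I\to\R^F$. Its variables are $\cX$, $\widetilde\cX^{(\ell)}$ and $\cX^{(\ell)}$. We always assume the following.
\begin{itemize}
\item \textbf{AS0.} $H$ belongs to the class $\cH$ of filters whose coefficients are bounded by $C_h$ and $L_h$-Lipschitz in time. The entries of $\cZ$ are bounded by $C_Z$.
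\item \textbf{AS1.} $\sigma$ is $L_\sigma$-Lipschitz. We do not require $\sigma(0)=0$.
\end{itemize}
The two vector fields are globally Lipschitz on $\R^{n\times F}$ and $L^2(P;\R^F)$, so both equations have unique solutions. We take a jointly measurable version of $\cX^{(L)}$ and represent the solution as $\cX(u,t)=\cZ(u)+\int_0^t\cX^{(L)}(u,s)\,ds$. The error $\|\mX(t)-\cS\cX(t)\|_n$ is the quantity $\mathrm{MSE}_{U_n}$ of \citet{ywt}.

\subsection{Loss and adjoint equations}
Given a node loss $\Lambda:\R^F\times I\to\R$, define
\[
R_n(H):=\frac1n\sum_i\Lambda(\mX_{i,:}(T),u_i),\qquad R(H):=\int\Lambda(\cX(u,T),u)\,dP(u).
\]
The hidden-state gradient $\mA$ of $nR_n$ solves
\begin{equation}\label{eq:adj}
\begin{gathered}
\mA^{(L)}=\mA,\qquad
\mB^{(\ell)}=\sigma'(\widetilde\mX^{(\ell)})\odot\mA^{(\ell)},\qquad
\mA^{(\ell-1)}_g=\sum_{f,k}h^{(\ell)}_{fgk}\mL^k\mB^{(\ell)}_f,\\
\tfrac{d}{dt}\mA=-\mA^{(0)},\qquad \mA_{i,:}(T)=\nabla\Lambda(\mX_{i,:}(T),u_i),
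\end{gathered}
\end{equation}
where $\nabla$ acts on the first argument. The graphon variables $\cA$, $\cA^{(\ell)}$ and $\cB^{(\ell)}$ solve the same system with $\cL$ and $\cX$. The parameter gradients at time $t$ are
\[
\va^{(\ell,t)}_{fgk}:=n\ip{\mL^k\mX^{(\ell-1)}_g,\mB^{(\ell)}_f},\qquad
\mathfrak a^{(\ell,t)}_{fgk}:=P\big[(\cL^k\cX^{(\ell-1)}_g)\,\cB^{(\ell)}_f\big].
\]
A loss that is linear in its first argument gives the terminal condition $\mA(T)=\cS\cA(T)$ of \citet{ywt}.

\section{Convergence Analysis: from GNDEs to Graphon-NDEs}\label{sec:upper}

We write $C_0$ for constants depending only on $F,K,L,T,C_h,L_h,C_Z,L_\sigma$ and $\sigma(0)$. Constants $C$ may also depend on the constants in AS2, SM1 and SM2 below. Both may change from line to line. Neither depends on $n$, $\alpha_n$ or the confidence level, and $C_0$ does not depend on $W$ or $P$.

\subsection{Convergence of forward trajectories}

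\begin{theorem}[Proof in Appendix~\ref{app:all}]\label{thm:all}
Assume AS0 and AS1. For every graphon $W$, every $P$ and every $H\in\cH$,
\[
\E\supT\|\mX(t)-\cS\cX(t)\|_n^2\le C_0\,\varepsilon_n^2,\qquad\text{where}\quad
\varepsilon_n^2:=\int_{I_+}\frac{dP(u)}{1+\lambda d(u)}.
\]
\end{theorem}

By dominated convergence, $\varepsilon_n\to0$ whenever $\alpha_n n\to\infty$. If $\int_{I_+}d^{-1}dP<\infty$, then $\varepsilon_n=\mathcal O((\alpha_n n)^{-1/2})$. Two graphons in the experiments of \citet{ywt} fall outside their hypotheses and are covered here. The circular threshold graphon is not piecewise Lipschitz in their sense, and has $\varepsilon_n=\mathcal O(\lambda^{-1/2})$. The graphon $W(u,v)=uv$ has degrees tending to zero, and $\varepsilon_n^2=2\lambda^{-1}\log(1+\lambda/2)$.

Our remaining upper bounds retain the lower bound on degrees.
\begin{itemize}
\item \textbf{AS2.} $d(u)\ge c_{\min}>0$ for all $u\in I$.
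\end{itemize}
For $\gamma\in(0,1)$, define
\[
r_n(\gamma):=\frac1{\sqrt\lambda}+\sqrt{\frac{\log(e/\gamma)}{n}},\qquad
\rho_n(\gamma):=\frac1\lambda+\sqrt{\frac{\log(e/\gamma)}{n}}.
\]

\begin{theorem}[Proof in Appendix~\ref{app:unif}]\label{thm:forward}
Assume AS0--AS2. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\supH\supT\|\mX(t)-\cS\cX(t)\|_n\le\frac{C_0}{\sqrt{c_{\min}}}\,r_n(\gamma).
\]
\end{theorem}

This implies Theorem~3 of \citet{ywt} and removes its conditions of piecewise Lipschitz continuity, $\alpha_n n\gtrsim\log n$ and $n\gtrsim1/\gamma$. The supremum over $H$ matters in applications, since trained filters depend on the training graph.

\subsection{Convergence of hidden-state gradients}

\begin{itemize}
\item \textbf{SM1.} $\sigma'$ exists and is Lipschitz. The gradient $\nabla\Lambda(\cdot,u)$ exists and is Lipschitz, uniformly in $u$. The functions $\Lambda(0,\cdot)$ and $\nabla\Lambda(0,\cdot)$ are bounded.
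\end{itemize}

\begin{theorem}[Proof in Appendix~\ref{app:unif}]\label{thm:adjoint}
Assume AS0--AS2 and SM1. For every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
\[
\supH\supT\|\mA(t)-\cS\cA(t)\|_n\le C\,r_n(\gamma).
\]
\end{theorem}

\subsection{Convergence of losses and parameter gradients}

\begin{itemize}
\item \textbf{SM2.} SM1 holds, and $\sigma''$ and $\nabla^2\Lambda(\cdot,u)$ exist and are Lipschitz, uniformly in $u$.
\end{itemize}
Softplus, tanh and the sigmoid satisfy SM2. So do the squared loss with bounded targets and the softmax cross-entropy.

\begin{theorem}[Proof in Appendix~\ref{app:unif}]\label{thm:weak}
Assume AS0--AS2 and SM1. For every $\gamma\in(0,1)$, each of the following bounds holds with probability at least $1-\gamma$.
\begin{enumerate}
\item The loss satisfies
\[
\supH|R_n(H)-R(H)|\le C\rho_n(\gamma).
\]
The same is true for an $L$-layer GNN, that is, with $\mX^{(L)}(0)$ and $\cX^{(L)}(0)$ replacing $\mX(T)$ and $\cX(T)$ in $R_n$ and $R$.
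\item The parameter gradients satisfy
\[
\supH\supT\max_{\ell\in[L]}\Big\|\frac1n\va^{(\ell,t)}-\mathfrak a^{(\ell,t)}\Big\|_{\max}\le
\begin{cases}C\,r_n(\gamma)&\text{under SM1},\\ C\rho_n(\gamma)&\text{under SM2}.\end{cases}
\]
\end{enumerate}
\end{theorem}

Theorem~5 of \citet{ywt} uses a twice differentiable activation with bounded second derivative. SM1 asks less of $\sigma$, and already improves their bound by the factor $\sqrt{\alpha_n}$. SM2 asks more, and reduces the sparsity-dependent term from $1/(\alpha_n\sqrt n)$ to $1/(\alpha_n n)$. The resulting rate is $n^{-1/2}$ whenever $\alpha_n\ge n^{-1/2}$. This agrees with the slopes they measured, using Softplus, at $\alpha_n=1$, $n^{-1/4}$ and $n^{-1/2}$.

\begin{corollary}[Transfer of trained filters, proof in Appendix~\ref{app:unif}]\label{cor:train}
Assume AS0--AS2 and SM1. Sample graphs of sizes $n$ and $N$ from $(W,P)$, with sparsity parameters $\alpha_n$ and $\alpha_N$. With probability at least $1-2\gamma$, every $\widehat H\in\cH$ satisfies
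\[
R_N(\widehat H)-\inf_{\cH}R_N\le R_n(\widehat H)-\inf_{\cH}R_n+C\big(\rho_n(\gamma)+\rho_N(\gamma)\big).
\]
\end{corollary}

\section{Optimality of the Rates}\label{sec:lower}

Take $L=T=1$, $F=K=2$, $\Lambda(x,u)=x_2$, $\cZ_1=1$ and $\cZ_2=1_{[0,1/2]}-1_{(1/2,1]}$. We use two examples, in which all unlisted coefficients vanish.
\begin{itemize}
\item The \emph{linear example} has $\sigma(x)=x$ and $h_{211}=1$. It satisfies SM2.
\item The \emph{nonsmooth example} has $\sigma(x)=\int_0^x\min\{|y|,1\}\,dy$, $h_{211}=1$ and $h_{210}=-1$. It satisfies SM1.
\end{itemize}

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For every $(W,P)$ with $\alpha_nW\le1/2$, the linear example satisfies
\[
\E\|\mX(1)-\cS\cX(1)\|_n^2=\E\|\mA(0)-\cS\cA(0)\|_n^2
\ge\int\frac{(\cL1)^2}{1+8\lambda d}\,dP\ge\frac{\iint W\,dP\,dP}{1+8\lambda}.
\]
\item For $W\equiv1/2$ and uniform $P$, the linear example satisfies
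\[
\E|R_n-R|^2=\E\Big|\frac1n\va^{(1,1)}_{220}-\mathfrak a^{(1,1)}_{220}\Big|^2\ge\frac1n+\frac1{(1+4\lambda)^2}.
\]
\item For $W\equiv1/2$ and $\lambda$ larger than an absolute constant, the nonsmooth example satisfies
\[
\E\Big|\frac1n\va^{(1,0)}_{210}-\mathfrak a^{(1,0)}_{210}\Big|\gtrsim\lambda^{-1/2}.
\]
\end{enumerate}
\end{theorem}

By Item 1, mean-square convergence for a nonzero graphon requires $\alpha_n n\to\infty$, and the rate cannot beat $(\alpha_n n)^{-1/2}$ when $\alpha_nW\le1/2$. For block-diagonal graphons $W=\frac12\sum_j1_{I_j\times I_j}$ we have $\cL1=1_{I_+}$, so the lower bound is at least $\varepsilon_n^2/8$. Theorem~\ref{thm:all} is thus sharp on this class for all $n$ and $\alpha_n$. We do not claim that it is sharp for each individual graphon. Equal blocks show that the coefficient $c_{\min}^{-1/2}$ of $\lambda^{-1/2}$ in Theorem~\ref{thm:forward} is also optimal.

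Integrating the tails in Theorem~\ref{thm:weak} gives root-mean-square bounds. Items 2 and 3 match them up to constants as $\lambda\to\infty$.

\appendix

\section{Estimates of the Sampling Defect}\label{app:defect}

Put $\delta_i:=\sqrt{d(u_i)}-\sqrt{D_i/\lambda}$. For a function $a$, put $\widehat a_i:=\sqrt{D_i/\lambda}\,a(u_i)$, and abbreviate $\delta\odot\cS a$ to $\delta a$. If $\varphi=\sqrt d\,a$, then
\begin{equation}\label{eq:hat}
\cS\varphi=\widehat a+\delta a,\qquad (\mL\widehat a)_i=\frac{1}{\sqrt{\lambda D_i}}\sum_jw_{ij}a(u_j).
\end{equation}
The degrees of the neighbors of $i$ have cancelled in the second formula. This is why we never need all degrees to concentrate at once.

\begin{lemma}\label{lem:second}
Let $W$ be any graphon, and let $\mathcal Q=\sum_{j\ge0}c_j\cL^j$ with $c_j\ge0$ and $\sum_jc_j=1$. If $|\varphi|\le\mathcal Q1$ almost everywhere, then $(\E\|\xi(\varphi)\|_n^2)^{1/2}\le11\varepsilon_n$.
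\end{lemma}

\begin{proof}
Nodes outside $I_+$ are almost surely isolated. Replacing $\varphi$ by $\varphi1_{I_+}$ therefore does not change $\xi(\varphi)$, and we may assume $|\varphi|\le\mathcal Q1_{I_+}$. Let
\[
m:=(1+\lambda d)^{-1},\qquad J:=\{\lambda d\ge1\},\qquad J':=I_+\setminus J.
\]
By truncation, write $\varphi=\varphi_1+\varphi_2$ with $|\varphi_1|\le\mathcal Q1_J$ and $|\varphi_2|\le\mathcal Q1_{J'}$. Since $\mL$, $\cL$ and $\mathcal Q$ are contractions and $m\ge1/2$ on $J'$,
\[
\E\|\xi(\varphi_2)\|_n^2\le4\|\varphi_2\|_{L^2(P)}^2\le4P(J')\le8\varepsilon_n^2.
\]

Write $\varphi_1=\sqrt d\,a$, with $a=0$ off $I_+$. Let $\mathcal N$ be the Markov operator $\sum_jc_j\cM^j$. By \eqref{eq:conj}, $|a|\le\mathcal N(1_J/\sqrt d)$, and Jensen's inequality gives $a^2\le\mathcal N(1_J/d)\le2\lambda\,\mathcal Nm$. Both $\cM$ and $\mathcal N$ are contractions on $L^2(\pi)$, so for $j=0,1$,
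\begin{equation}\label{eq:am}
\int m\,\cM^j(a^2)\,d\pi\le2\lambda\int m^2\,d\pi\le2\varepsilon_n^2 .
\end{equation}
By \eqref{eq:conj} and \eqref{eq:hat},
\begin{equation}\label{eq:three}
\xi(\varphi_1)=\mL(\delta a)-\delta\,\cM a+\eta,\qquad
\eta_i:=\frac1{\sqrt{\lambda D_i}}\sum_jw_{ij}\big(a(u_j)-\cM a(u_i)\big).
\end{equation}

Condition on $u_i\in I_+$, and evaluate $d$ and $m$ at $u_i$. The degree $D_i$ is binomial with mean $\lambda d$. From $\delta_i^2\le(d-D_i/\lambda)^2/d$ and $\delta_i^2\le d+D_i/\lambda$ we get
\[
\E[\delta_i^2\mid u_i]\le\min\{1/\lambda,\,2d\}\le3dm .
\]
If we also condition on $(w_{ij})_j$, the positions of the neighbors of $i$ are independent with density $W(u_i,\cdot)/d$ with respect to $P$. Hence
\[
\E[\eta_i^2\mid u_i]\le\lambda^{-1}\Prob(D_i\ge1\mid u_i)\,\cM(a^2)(u_i)
\le\min\{1/\lambda,\,d\}\,\cM(a^2)(u_i)\le3dm\,\cM(a^2)(u_i).
\]
By \eqref{eq:am} and $(\cM a)^2\le\cM(a^2)$, each of the three terms in \eqref{eq:three} has $\E\|\cdot\|_n^2\le6\varepsilon_n^2$. The lemma follows because $3\sqrt6+\sqrt8<11$.
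\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that $d>0$ and $|\varphi|,|\psi|\le\sqrt d$. For $s\ge1$, with probability at least $1-e^{-s}$,
\[
\|\xi(\varphi)\|_n\lesssim\lambda^{-1/2}+\sqrt{s/n},\qquad
|\ip{\cS\psi,\xi(\varphi)}|\lesssim\lambda^{-1}+\sqrt{s/n}.
\]
\end{lemma}

\begin{proof}
It suffices to obtain a failure probability $\lesssim e^{-s}$, since $s$ can then be increased by a constant. Both left sides are at most $2$, so we may assume $\lambda\ge1$ and $s\le n$. Put $r:=\lambda^{-1/2}+\sqrt{s/n}$. Write $\varphi=\sqrt d\,a$ and $\psi=\sqrt d\,b$, where $|a|,|b|\le1$.

\emph{Step 1: weighted degrees.} For $z:I\to[0,1]$, let
\[
S_i:=\sum_jw_{ij}z(u_j),\qquad S_i':=\sum_{j\ne i}W(u_i,u_j)z(u_j),\qquad
\Delta_i(z):=\sqrt{S_i/\lambda}-\sqrt{(d\cM z)(u_i)}.
\]
Since $\E[S_i\mid U]=\alpha_nS_i'$ and $\E[S_i'\mid u_i]=(n-1)(d\cM z)(u_i)$, we have
\[
\Delta(z)=\frac{Y}{\sqrt\lambda}+\frac{Y'}{\sqrt{n-1}},\qquad
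Y_i:=\sqrt{S_i}-\sqrt{\E[S_i\mid U]},\qquad Y_i':=\sqrt{S_i'}-\sqrt{\E[S_i'\mid u_i]}.
\]
Lemma~\ref{lem:sqrt}, applied given $u_i$, and convexity yield $\E\exp(\|Y'\|_n^2/3)\le2$.

Define $Y_i^<$ and $Y_i^>$ as $Y_i$, with the sum restricted to $j<i$ and to $j>i$. The reverse triangle inequality in $\R^2$ gives $Y_i^2\le(Y_i^<)^2+(Y_i^>)^2$. Given $U$, the variables $Y_i^<$ depend on disjoint sets of edges and are independent. The same holds for the $Y_i^>$. By Cauchy--Schwarz and Lemma~\ref{lem:sqrt}, $\E\exp(n\|Y\|_n^2/6)\le2^n$.

By Markov's inequality, outside an event of probability $3e^{-s}$ we have $\|Y'\|_n^2\le3s$ and $\|Y\|_n^2\le6\log2+6s/n\le11$. In that case $\|\Delta(z)\|_n\lesssim r$. This applies in particular to $\delta=-\Delta(1)$.

\emph{Step 2: the norm of the defect.} Let $\Psi(x,y):=(x^2-y^2)/\sqrt{x^2+y^2}$, with $\Psi(0,0)=0$. In polar coordinates, $\Psi$ is the radius times $\cos2\vartheta$, so it is $2$-Lipschitz. Put $z_\pm:=(1\pm a)/2$, with associated sums $S_i^\pm$. By \eqref{eq:hat} and \eqref{eq:conj},
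\[
(\mL\widehat a)_i=\Psi\Big(\sqrt{S_i^+/\lambda},\sqrt{S_i^-/\lambda}\Big),\qquad
\cL\varphi=\Psi\big(\sqrt{d\cM z_+},\sqrt{d\cM z_-}\big).
\]
Therefore $\|\xi(\varphi)\|_n\le\|\delta\|_n+2\|\Delta(z_+)\|_n+2\|\Delta(z_-)\|_n\lesssim r$, except with probability $\lesssim e^{-s}$. The same bound holds for $\xi(\psi)$.

\emph{Step 3: an edge statistic.} Define
\[
\mathcal E(b,a):=\frac1{n\lambda}\sum_{i,j}w_{ij}b(u_i)a(u_j)-P_n(d\,b\,\cM a).
\]
Given $U$, the first term is a sum over $i<j$ of independent variables. After centering they are bounded by $2/(n\lambda)$, and their total variance is at most $2/(n\lambda)$. The function $\E[\mathcal E(b,a)\mid U]$ has mean zero and changes by at most $6/n$ when one $u_i$ changes. The inequalities of Bernstein and McDiarmid (Appendix~\ref{app:aux}) give $|\mathcal E(b,a)|\lesssim\sqrt{s/n}$, except with probability $4e^{-s}$. Only $|a|,|b|\le1$ was used.

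\emph{Step 4: the averaged defect.} Expanding $\ip{\widehat b,\mL\widehat a}$ by \eqref{eq:hat} gives
\begin{equation}\label{eq:expand}
\ip{\cS\psi,\mL\cS\varphi}=\ip{\widehat b,\mL\widehat a}+\ip{\delta b,\mL\cS\varphi}+\ip{\delta a,\mL\cS\psi}-\ip{\delta b,\mL(\delta a)}.
\end{equation}
The first term on the right equals $\ip{\cS\psi,\cS\cL\varphi}+\mathcal E(b,a)$. In the next two terms, substitute $\mL\cS=\cS\cL+\xi$. Let $\chi:=(b\,\cM a+a\,\cM b)/2$, so that $|\chi|\le1$. The identity $2\sqrt{d(u_i)}\,\delta_i=d(u_i)-D_i/\lambda+\delta_i^2$ gives
\[
\ip{\delta b,\cS\cL\varphi}+\ip{\delta a,\cS\cL\psi}
=\frac1n\sum_i2\sqrt{d(u_i)}\,\delta_i\,\chi(u_i)=-\mathcal E(\chi,1)+\ip{\delta,\delta\chi}.
\]
Inserting this in \eqref{eq:expand}, we obtain
\[
\big|\ip{\cS\psi,\xi(\varphi)}-\mathcal E(b,a)+\mathcal E(\chi,1)\big|
\le\|\delta\|_n\big(\|\xi(\varphi)\|_n+\|\xi(\psi)\|_n+2\|\delta\|_n\big).
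\]
Steps 1--3 finish the proof, since $r^2\le2\lambda^{-1}+2\sqrt{s/n}$.
\end{proof}

\section{Infinite-node Convergence for Arbitrary Graphons}\label{app:all}

\begin{lemma}\label{lem:envelope}
Assume AS0 and AS1. For $0\le\ell\le L$, $g\in[F]$, $k\in\mathbb Z_K$ and $t\in[0,T]$, there is an operator $\mathcal Q$ as in Lemma~\ref{lem:second} such that $|\cL^k\cX^{(\ell)}_g(t)|\le C_0\mathcal Q1$ almost everywhere.
\end{lemma}

\begin{proof}
Let $x_\ell:=1+\max_f|\cX^{(\ell)}_f|$ and $p(z):=1+|\sigma(0)|+L_\sigma FC_h\sum_{k<K}z^k$. Since $\cL$ preserves positivity, $x_\ell\le p(\cL)x_{\ell-1}$. Thus
\[
x_0(t)\le1+C_Z+\int_0^tp(\cL)^Lx_0(s)\,ds .
\]
Iterate this inequality. After $j$ steps the remainder has $L^2$ norm at most $(Tp(1)^L)^j\sup_s\|x_0(s)\|_{L^2}/j!$, which tends to zero. It follows that
\[
|\cL^k\cX_g^{(\ell)}(t)|\le(1+C_Z)\,\cL^kp(\cL)^\ell\exp\big(Tp(\cL)^L\big)1 .
\]
The operator on the right is a power series in $\cL$ with nonnegative coefficients whose sum is at most $C_0$.
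\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
For any vector $x$ and function $\varphi$,
\begin{equation}\label{eq:tele}
\mL^kx-\cS\cL^k\varphi=\mL^k(x-\cS\varphi)+\sum_{j<k}\mL^{k-1-j}\xi(\cL^j\varphi).
\end{equation}
Choose jointly measurable versions of all graphon variables. By Fubini's theorem, almost surely the graphon layer equations hold at every $u_i$ for almost every $t$. Put
\[
E^{(\ell)}:=\mX^{(\ell)}-\cS\cX^{(\ell)},\qquad
\Xi(t):=\sum_{\ell<L}\sum_{g\in[F]}\sum_{k<K}\|\xi(\cL^k\cX_g^{(\ell)}(t))\|_n.
\]
By \eqref{eq:tele} and AS1, $\|E^{(\ell)}\|_n\le C_0(\|E^{(\ell-1)}\|_n+\Xi)$. Since $E^{(0)}(t)=\int_0^tE^{(L)}(s)\,ds$, Gr\"onwall's inequality gives
\[
\supT\|E^{(0)}(t)\|_n\le C_0\int_0^T\Xi(t)\,dt.
\]
Lemmas~\ref{lem:second} and~\ref{lem:envelope} give $(\E\,\Xi(t)^2)^{1/2}\le C_0\varepsilon_n$. Minkowski's integral inequality concludes the proof.
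\end{proof}

\section{Uniform Convergence of States, Losses and Gradients}\label{app:unif}

We assume AS0--AS2 in this appendix, and put $\kappa:=c_{\min}^{-1/2}$.

\subsection{Regularity of Graphon-NDE solutions}

Equip the bounded functions on $I$ with the norm $\|\varphi\|_*:=\sup_u|\varphi(u)|/\sqrt{d(u)}$. By $c_{\min}\le d\le1$ and \eqref{eq:conj},
\[
\|\varphi\|_\infty\le\|\varphi\|_*\le\kappa\|\varphi\|_\infty,\qquad
\|\varphi\psi\|_*\le\|\varphi\|_\infty\|\psi\|_*,\qquad
\|\cL\varphi\|_*\le\|\varphi\|_* .
\]
Give $\Theta:=\cH\times[0,T]$ the metric $\operatorname{dist}((H,t),(H',t')):=\sup_s\|H(s)-H'(s)\|_{\max}+|t-t'|$. For a deterministic family $\varphi=(\varphi_\theta)_{\theta\in\Theta}$ of functions, let
\[
\|\varphi\|_\Theta:=\sup_\theta\|\varphi_\theta\|_*+\sup_{\theta\ne\theta'}\frac{\|\varphi_\theta-\varphi_{\theta'}\|_*}{\operatorname{dist}(\theta,\theta')}.
\]
Then $\|\varphi\psi\|_\Theta\le\|\varphi\|_\Theta\|\psi\|_\Theta$ and $\|\cL\varphi\|_\Theta\le\|\varphi\|_\Theta$. For objects with $F$ columns, these norms and the seminorms below are summed over the columns.

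We need estimates both at a fixed time and uniformly in time. To treat them together, call a map $\tau:\Theta\to[0,T]$ a \emph{clock} if it is constant or if $\tau(H,t)=t$. For a quantity $Y_H(t)$, let $Y[\tau]$ be the family $(H,t)\mapsto Y_H(\tau(H,t))$.

\begin{lemma}\label{lem:reg}
For every clock and every layer, $\cX^{(\ell)}[\tau]$ and $\widetilde\cX^{(\ell)}[\tau]$ have $\Theta$-norm at most $C_0\kappa$. Under SM1, $\cA^{(\ell)}[\tau]$ and $\cB^{(\ell)}[\tau]$ have $\Theta$-norm at most $C$.
\end{lemma}

\begin{proof}
Let $\Phi(h,\cY)$ be the output of one graphon layer, before or after the activation. For coefficients bounded by $C_h$,
\begin{align*}
\|\Phi(h,\cY)\|_*&\le C_0(\kappa+\|\cY\|_*),\\
\|\Phi(h,\cY)-\Phi(h',\cY')\|_*&\le C_0\big(\|\cY-\cY'\|_*+\|h-h'\|_{\max}\|\cY\|_*\big).
\end{align*}
The Graphon-NDE therefore has a unique solution in this Banach space, and we use it as the version of $\cX$. The first bound and Gr\"onwall's inequality show that all layers, including $\partial_t\cX$, have norm at most $C_0\kappa$. The second bound and Gr\"onwall's inequality then show that $\cX$ is $C_0\kappa$-Lipschitz in $H$. Hence $\cX$ is $C_0\kappa$-Lipschitz on $\Theta$. The coefficients are $(1+L_h)$-Lipschitz on $\Theta$, so the second bound passes this property to every layer.

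Under SM1, the linear maps $\cA^{(\ell)}\mapsto\cB^{(\ell)}$ and $\cB^{(\ell)}\mapsto\cA^{(\ell-1)}$ are bounded by $C$ and are $C$-Lipschitz on $\Theta$ in operator norm. The terminal value $\nabla\Lambda(\cX(\cdot,T),\cdot)$ is bounded by $C$ and is $C$-Lipschitz in $H$. The same argument, run backward in time, gives existence, uniqueness and the bounds for the adjoint variables. Finally, $(H,t)\mapsto(H,\tau(H,t))$ is $1$-Lipschitz.
\end{proof}

We will use one consequence repeatedly. Suppose that $\Gamma(x,u)$ is bounded and Lipschitz in $x$ on bounded sets, uniformly in $u$. Composing $\Gamma$ with any of the families in Lemma~\ref{lem:reg} gives a family of $\Theta$-norm at most $C$. This applies to $\sigma'$, $\Lambda$ and $\nabla\Lambda$ under SM1, and to $\sigma''$ and $\nabla^2\Lambda$ under SM2.

\subsection{Strong and weak errors}

Fix $q:=\log(e/\gamma)\ge1$, $r:=r_n(\gamma)$ and $\rho:=\rho_n(\gamma)$. Below, $L^q$ norms refer to the random graph.

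\begin{lemma}\label{lem:uniform}
If $\|\varphi\|_\Theta,\|\psi\|_\Theta\le1$, then
\begin{gather*}
\big\|\sup_\theta\|\xi(\varphi_\theta)\|_n\big\|_{L^{2q}}\le C_0r,\qquad
\big\|\sup_\theta|\ip{\cS\psi_\theta,\xi(\varphi_\theta)}|\big\|_{L^q}\le C_0\rho,\\
\big\|\sup_\theta|(P_n-P)\varphi_\theta|\big\|_{L^q}\le C_0\sqrt{q/n}.
\end{gather*}
\end{lemma}

\begin{proof}
The three processes have continuous paths. The increments of the first and third are their values at $\varphi_\theta-\varphi_{\theta'}$. The increment of the second is
\[
\ip{\cS(\psi_\theta-\psi_{\theta'}),\xi(\varphi_\theta)}+\ip{\cS\psi_{\theta'},\xi(\varphi_\theta-\varphi_{\theta'})}.
\]
Each difference of functions has $*$-norm at most $\operatorname{dist}(\theta,\theta')$. Apply Lemma~\ref{lem:tail} to the first two processes and McDiarmid's inequality to the third. After division by an absolute constant, they satisfy the hypotheses of Lemma~\ref{lem:chain} with $\beta=\lambda^{-1/2}$, $\lambda^{-1}$ and $0$, respectively.
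\end{proof}

For a random family $e=(e_\theta)$ of vectors in $\R^n$, continuous in $\theta$, define the strong and weak seminorms
\[
\St(e):=\big\|\sup_\theta\|e_\theta\|_n\big\|_{L^{2q}},\qquad
\Wk(e):=\sup_{\|\psi\|_\Theta\le1}\big\|\sup_\theta|\ip{\cS\psi_\theta,e_\theta}|\big\|_{L^q}.
\]
The supremum over the deterministic families $\psi$ is outside the expectation. Clearly $\Wk\le\St$. Multiplication by a filter coefficient $h[\tau]$ increases either seminorm by at most a factor $C_0$. For $\Wk$ this follows from $\|h[\tau]\psi\|_\Theta\le C_0\|\psi\|_\Theta$.

\begin{lemma}\label{lem:rules}
\leavevmode
\begin{enumerate}
\item Let $x$ be a random family, $\varphi$ a deterministic family, and $e_k:=\mL^kx-\cS\cL^k\varphi$. For $k<K$,
\begin{align*}
\St(e_k)&\le\St(e_0)+C_0r\|\varphi\|_\Theta,\\
\Wk(e_k)&\le\Wk(e_0)+C_0r\,\St(e_0)+C_0(\rho+r^2)\|\varphi\|_\Theta .
\end{align*}
\item Suppose that $|e'-\sum_j\cS\chi_j\odot e_j|\le C\sum_je_j\odot e_j$ entrywise, for finitely many random families $e_j$ and deterministic families with $\|\chi_j\|_\Theta\le C$. Then
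\[
\Wk(e')\le C\sum_j\big(\Wk(e_j)+\St(e_j)^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $\St(e_k)$ follows from \eqref{eq:tele} and Lemma~\ref{lem:uniform}. Let $\|\psi\|_\Theta\le1$. By \eqref{eq:decomp},
\[
\ip{\cS\psi,e_{k+1}}=\ip{\cS\cL\psi,e_k}+\ip{\xi(\psi),e_k}+\ip{\cS\psi,\xi(\cL^k\varphi)}.
\]
We have $\|\cL\psi\|_\Theta\le1$. Applying Cauchy--Schwarz to the middle term, first in $\R^n$ and then in expectation, and using Lemma~\ref{lem:uniform}, we get
\[
\Wk(e_{k+1})\le\Wk(e_k)+C_0r\,\St(e_k)+C_0\rho\|\varphi\|_\Theta.
\]
Induction on $k$ proves Item 1. For Item 2, use $\|\psi\chi_j\|_\Theta\le C$ in the inequality
\[
|\ip{\cS\psi,e'}|\le\sum_j|\ip{\cS(\psi\chi_j),e_j}|+C\sum_j\|e_j\|_n^2.\qedhere
\]
\end{proof}

Define the errors
\begin{align*}
E^{(\ell)}&:=\mX^{(\ell)}-\cS\cX^{(\ell)},&\widetilde E^{(\ell)}&:=\widetilde\mX^{(\ell)}-\cS\widetilde\cX^{(\ell)},\\
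G^{(\ell)}&:=\mA^{(\ell)}-\cS\cA^{(\ell)},&\widetilde G^{(\ell)}&:=\mB^{(\ell)}-\cS\cB^{(\ell)}.
\end{align*}
They satisfy $\frac d{dt}E^{(0)}=E^{(L)}$ and $\frac d{dt}G^{(L)}=-G^{(0)}$. Since $\mL$ is a contraction and $|\sigma'|\le L_\sigma$, Gr\"onwall's inequality shows that
\begin{equation}\label{eq:det}
\text{all variables in \eqref{eq:gnde} and \eqref{eq:adj} have $\|\cdot\|_n\le C$, on every graph.}
\end{equation}
As in Lemma~\ref{lem:reg}, they are also Lipschitz on $\Theta$, with deterministic constants that may depend on $n$. The seminorms of all errors at a constant clock $s$ are therefore finite and continuous in $s$.

\begin{lemma}\label{lem:gron}
Let $\mathsf N$ be $\St$ or $\Wk$, and let $(Y,s_0)$ be $(E^{(0)},0)$ or $(G^{(L)},T)$. Suppose that $\mathsf N(Y[s_0])\le b$, and that $\mathsf N(\dot Y[s])\le M(\mathsf N(Y[s])+b)$ for every constant clock $s$. Then $\mathsf N(Y[\tau])\le2be^{MT}$ for every clock $\tau$.
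\end{lemma}

\begin{proof}
Minkowski's inequality gives $\mathsf N(Y[s])\le b+|\int_{s_0}^s\mathsf N(\dot Y[s'])\,ds'|$. By Gr\"onwall's inequality, $\mathsf N(Y[s])+b\le2be^{M|s-s_0|}$. For any clock and any $\theta=(H,t)$,
\[
|\ip{\cS\psi_\theta,Y_H(\tau(\theta))}|\le|\ip{\cS\psi_\theta,Y_H(s_0)}|+\int_0^T|\ip{\cS\psi_\theta,\dot Y_H(s)}|\,ds
\]
in each column, and the same inequality holds for $\|\cdot\|_n$. Hence
\[
\mathsf N(Y[\tau])\le b+\int_0^T\mathsf N(\dot Y[s])\,ds\le b+2b(e^{MT}-1).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:main}
The following bounds hold for every layer and every clock, which we omit from the notation.
\begin{enumerate}
\item $\St(E^{(\ell)}),\ \St(\widetilde E^{(\ell)})\le C_0\kappa r$.
\item Under SM1, $\St(G^{(\ell)}),\ \St(\widetilde G^{(\ell)})\le Cr$.
\item Under SM1, $\Wk(E^{(\ell)}),\ \Wk(\widetilde E^{(\ell)})\le C(\rho+r^2)$.
\item Under SM2, $\Wk(G^{(\ell)}),\ \Wk(\widetilde G^{(\ell)})\le C(\rho+r^2)$.
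\end{enumerate}
\end{proposition}

\begin{proof}
For each item we bound the initial or terminal error and prove a one-layer inequality valid for every clock. Composing the $L$ inequalities at constant clocks verifies the hypotheses of Lemma~\ref{lem:gron}. That lemma bounds $E^{(0)}$ or $G^{(L)}$ at every clock. The one-layer inequalities then bound all the other layers.

\emph{Item 1.} The initial error is zero. By AS1, Lemma~\ref{lem:reg} and Lemma~\ref{lem:rules}(1),
\[
\St(\widetilde E^{(\ell)})\le C_0\big(\St(E^{(\ell-1)})+\kappa r\big),\qquad
\St(E^{(\ell)})\le L_\sigma\St(\widetilde E^{(\ell)}).
\]

\emph{Item 2.} Since $\nabla\Lambda$ is Lipschitz, Item 1 gives $\St(G^{(L)}[T])\le Cr$. Let $x,y$ be corresponding entries of $\widetilde\mX^{(\ell)},\mA^{(\ell)}$, and let $\bar x,\bar y$ be their sampled graphon counterparts. The entry of $\widetilde G^{(\ell)}$ is
\begin{equation}\label{eq:prod}
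\sigma'(x)y-\sigma'(\bar x)\bar y=\sigma'(x)(y-\bar y)+\big(\sigma'(x)-\sigma'(\bar x)\big)\bar y .
\end{equation}
Here $|\sigma'|\le L_\sigma$, and $|\bar y|\le C$ by Lemma~\ref{lem:reg}. No bound on $y$ is needed. Item 1 and Lemma~\ref{lem:rules}(1) give
\[
\St(\widetilde G^{(\ell)})\le C\big(\St(G^{(\ell)})+r\big),\qquad
\St(G^{(\ell-1)})\le C\big(\St(\widetilde G^{(\ell)})+r\big).
\]

\emph{Item 3.} The initial error is zero. Lemma~\ref{lem:rules}(1) and Item 1 give
\[
\Wk(\widetilde E^{(\ell)})\le C\big(\Wk(E^{(\ell-1)})+\rho+r^2\big).
\]
Under SM1, $|\sigma(x)-\sigma(\bar x)-\sigma'(\bar x)(x-\bar x)|\le C(x-\bar x)^2$. Lemma~\ref{lem:rules}(2) with $\chi=\sigma'(\widetilde\cX_f^{(\ell)})$ gives $\Wk(E^{(\ell)})\le C(\Wk(\widetilde E^{(\ell)})+r^2)$.

\emph{Item 4.} Under SM2, the first-order Taylor expansion of $\nabla\Lambda(\cdot,u_i)$ at $\cX(u_i,T)$ has a quadratic remainder. Lemma~\ref{lem:rules}(2) and Items 1 and 3 give $\Wk(G^{(L)}[T])\le C(\rho+r^2)$. By \eqref{eq:prod} and $|\bar y|\le C$,
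\[
\big|\sigma'(x)y-\sigma'(\bar x)\bar y-\sigma'(\bar x)(y-\bar y)-\sigma''(\bar x)\bar y\,(x-\bar x)\big|\le C\big((x-\bar x)^2+(y-\bar y)^2\big).
\]
The coefficient families $\sigma'(\widetilde\cX_f^{(\ell)})$ and $\sigma''(\widetilde\cX_f^{(\ell)})\cA_f^{(\ell)}$ have $\Theta$-norm at most $C$. Lemma~\ref{lem:rules} and Items 1--3 now give
\[
\Wk(\widetilde G^{(\ell)})\le C\big(\Wk(G^{(\ell)})+\rho+r^2\big),\qquad
\Wk(G^{(\ell-1)})\le C\big(\Wk(\widetilde G^{(\ell)})+\rho+r^2\big).\qedhere
\]
\end{proof}

\subsection{Proofs of the uniform bounds}

For a random variable $V\ge0$, Markov's inequality gives $\Prob(V>e\|V\|_{L^q})\le e^{-q}\le\gamma$. It is therefore enough to bound $L^q$ norms.

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:forward} and~\ref{thm:adjoint}}]
Apply Items 1 and 2 of Proposition~\ref{prop:main} to $E^{(0)}$ and $G^{(L)}$, with the clock $\tau(H,t)=t$.
\end{proof}

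\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weak}}]
If $\lambda<1$ or $q>n$, then $r,\rho\ge1$. The claims then follow from \eqref{eq:det}, Lemma~\ref{lem:reg} and $|\Lambda(x,u)|\le C(1+|x|^2)$. We may thus assume $\lambda\ge1$ and $q\le n$, so that $r^2\le2\rho\le2r$.

For Item 1, let $e:=E^{(0)}[T]$, $\varphi:=\Lambda(\cX[T],\cdot)$ and $\psi_f:=\partial_f\Lambda(\cX[T],\cdot)$. By Taylor's theorem,
\[
\Big|R_n-R-(P_n-P)\varphi-\sum_f\ip{\cS\psi_f,e_f}\Big|\le C\|e\|_n^2 .
\]
The families $\varphi$ and $\psi_f$ have $\Theta$-norm at most $C$. Lemma~\ref{lem:uniform} and Proposition~\ref{prop:main} yield
\[
\big\|\sup_H|R_n-R|\big\|_{L^q}\le C\big(\sqrt{q/n}+\Wk(e)+\St(e)^2\big)\le C\rho.
\]
For an $L$-layer GNN, use $E^{(L)}[0]$ and $\cX^{(L)}[0]$ in the same argument.

For Item 2, fix $\ell,f,g,k$ and use the clock $\tau(H,t)=t$. Put
\[
\varphi:=\cL^k\cX_g^{(\ell-1)},\qquad\psi:=\cB_f^{(\ell)},\qquad
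e:=\mL^k\mX_g^{(\ell-1)}-\cS\varphi,\qquad e':=\widetilde G_f^{(\ell)}.
\]
Then $\|\varphi\|_\Theta,\|\psi\|_\Theta\le C$, and
\[
\tfrac1n\va^{(\ell,t)}_{fgk}-\mathfrak a^{(\ell,t)}_{fgk}=(P_n-P)(\varphi\psi)+\ip{\cS\psi,e}+\ip{\cS\varphi,e'}+\ip{e,e'}.
\]
The supremum over $\Theta$ of its absolute value has $L^q$ norm at most
\[
C\big(\sqrt{q/n}+\Wk(e)+\Wk(e')\big)+\St(e)\,\St(e').
\]
By Proposition~\ref{prop:main} and Lemma~\ref{lem:rules}(1), $\St(e),\St(e')\le Cr$ and $\Wk(e)\le C\rho$. Finally, $\Wk(e')\le\St(e')\le Cr$ under SM1, and $\Wk(e')\le C\rho$ under SM2. Summing over the finitely many indices finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:train}}]
The two excess losses differ by at most $2\sup_{\cH}|R_N-R_n|$. Apply Theorem~\ref{thm:weak}(1) to each graph.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{lemma}\label{lem:var}
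Let $\omega_j$ be finitely many independent Bernoulli variables with means $p_j\le1/2$, and let $c_j\ge0$. Put $\mu:=\sum_jp_j$, $D:=\sum_j\omega_j$ and $Y:=D^{-1/2}\sum_jc_j\omega_j$, with $Y=0$ if $D=0$. Then
\[
(\E Y)^2\le8\mu\Var Y,\qquad\text{and}\qquad \E(Y-y)^2\ge\frac{y^2}{1+8\mu}\quad\text{for all }y\in\R.
\]
\end{lemma}

\begin{proof}
We may assume $\mu>0$. The difference $\partial_jY:=Y|_{\omega_j=1}-Y|_{\omega_j=0}$ is independent of $\omega_j$. If $D\ge1$, then
\[
\sum_j\omega_j\,\partial_jY=\big(\sqrt D-\sqrt{D-1}\big)\sum_jc_j\omega_j\ge Y/2.
\]
Both ends vanish if $D=0$. Taking expectations gives $\sum_jp_j\,\E\partial_jY\ge\E Y/2\ge0$. Since $\operatorname{Cov}(Y,\omega_j)=p_j(1-p_j)\E\partial_jY$, Bessel's inequality and Cauchy--Schwarz give
\[
\Var Y\ge\sum_jp_j(1-p_j)(\E\partial_jY)^2\ge\frac1{2\mu}\Big(\sum_jp_j\,\E\partial_jY\Big)^2\ge\frac{(\E Y)^2}{8\mu}.
\]
Consequently $\E(Y-y)^2\ge\min_z\{(z-y)^2+z^2/(8\mu)\}=y^2/(1+8\mu)$.
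\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
In the linear example,
\[
\mX_1(t)=\one,\qquad\mX_2(t)=\cS\cZ_2+t\mL\one,\qquad\mA_1(t)=(1-t)\mL\one,\qquad\mA_2(t)=\one,
\]
and the graphon solutions have the same form.

\emph{Item 1.} Both errors have norm $\|\xi(1)\|_n$. Condition on $U$ and on all edges not incident to $i$. Then $(\mL\one)_i$ has the form in Lemma~\ref{lem:var}, with
\[
\omega_j=w_{ij},\qquad c_j=\Big(1+\sum_{k\ne i}w_{jk}\Big)^{-1/2},\qquad\mu=\alpha_n\sum_{j\ne i}W(u_i,u_j).
\]
Take $y=\cL1(u_i)$. Since $\E[\mu\mid u_i]=\lambda d(u_i)$, Jensen's inequality gives
\[
\E[\xi(1)_i^2\mid u_i]\ge\frac{(\cL1(u_i))^2}{1+8\lambda d(u_i)}.
\]
This proves the first inequality. The second follows from $d\le1$, which also gives $\cL1\ge\sqrt d$ almost everywhere.

\emph{Item 2.} Now the graph is an Erd\H{o}s--R\'enyi graph independent of $U$, and $\cL1=1$. Both errors equal $P_n\cZ_2+(\ip{\one,\mL\one}-1)$. The two summands are independent, and the first has mean zero and variance $1/n$.

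The quantity $\ip{\one,\mL\one}$ is $2/n$ times the Randi\'c index, and its mean is found by the usual conditioning on an edge; see, for example, \citet{ess}. Put $\mu:=\lambda/2$ and $\beta:=\E(1+\mathrm{Bin}(n-2,\alpha_n/2))^{-1/2}$. Given $w_{12}=1$, the variables $D_1-1$ and $D_2-1$ are independent with this binomial law. Hence
\[
z:=\E\ip{\one,\mL\one}=\mu\beta^2,\qquad \E\sqrt{D_1}=\sum_j\E\frac{w_{1j}}{\sqrt{D_1}}=\mu\beta .
\]
Lemma~\ref{lem:var} with $c_j=1$, so that $Y=\sqrt{D_1}$, gives $\mu z\le8\mu(\mu-\mu z)$. Thus $1-z\ge(1+8\mu)^{-1}=(1+4\lambda)^{-1}$, which proves Item 2.

\emph{Item 3.} Write $\xi:=\xi(1)$. In the nonsmooth example, $\mX_1=\mA_2=\one$, $\widetilde\mX^{(1)}_2=\xi$ and $\widetilde\cX_2^{(1)}=0$. The error is therefore $n^{-1}\sum_i\min\{|\xi_i|,1\}$. Since $\min\{|x|,1\}\ge|x|-x^2$, its mean is at least $\E|\xi_1|-\E\xi_1^2$. By Lemma~\ref{lem:second}, $\E\xi_1^2\lesssim1/\lambda$.

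We have $\E[(\mL\one)_1\mid(w_{1j})_j]=\beta\sqrt{D_1}$, and $\beta\ge(1+\mu)^{-1/2}$ by Jensen's inequality. If $D_1'$ is an independent copy of $D_1$, then
\[
\E|\xi_1|\ge\E\big|\beta\sqrt{D_1}-1\big|\ge\frac\beta2\,\E\big|\sqrt{D_1}-\sqrt{D_1'}\big|.
\]
Since $\mu/2\le\Var D_1\le\mu$, the central limit theorem shows that the event $\{D_1\ge\mu+\sqrt\mu,\ D_1'\le\mu\}$ has probability bounded below for large $\mu$. On this event $\sqrt{D_1}-\sqrt{D_1'}\ge1/3$. Hence $\E|\xi_1|\gtrsim\lambda^{-1/2}$, which dominates $\E\xi_1^2$ for large $\lambda$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

We use three standard inequalities; see \citet{blm}.
\begin{itemize}
\item \emph{Bernstein.} A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $\sqrt{2vs}+bs$ in absolute value with probability at most $2e^{-s}$.
\item \emph{McDiarmid.} Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by more than $b\sqrt{ns/2}$ with probability at most $2e^{-s}$.
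\item \emph{Chernoff.} Let $S$ be a sum of independent $[0,1]$-valued variables with $\E S=\mu>0$. Then $\exp(-x\log(x/\mu)+x-\mu)$ bounds $\Prob(S\ge x)$ for $x\ge\mu$, and bounds $\Prob(S\le x)$ for $0\le x\le\mu$.
\end{itemize}
For binomial variables, the tail bound behind the next lemma goes back to \citet{okamoto}.

\begin{lemma}\label{lem:sqrt}
If $S$ is a sum of independent $[0,1]$-valued variables, then $\E\exp\big((\sqrt S-\sqrt{\E S})^2/3\big)\le2$.
\end{lemma}

\begin{proof}
We may assume $\mu=\E S>0$. From $\log(x/\mu)\ge2(1-\sqrt{\mu/x})$ we get $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Chernoff's bounds give $\Prob((\sqrt S-\sqrt\mu)^2\ge s)\le2e^{-s}$. The expectation is thus at most $1+\int_0^\infty\frac23e^{-2s/3}\,ds=2$.
\end{proof}

The last lemma is Dudley's chaining argument. The $L_h$-Lipschitz functions from $[0,T]$ to $[-C_h,C_h]$ have uniform $\epsilon$-nets of log-cardinality at most $C_0/\epsilon$ for $\epsilon\le1$ \citep{kt}. Hence, for $k\ge0$, $\Theta$ has a $2^{-k}$-net $\Theta_k$ with $\log|\Theta_k|\le C_02^k$.

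\begin{lemma}\label{lem:chain}
Let $(V_\theta)_{\theta\in\Theta}$ be a process with continuous paths in a finite-dimensional normed space, and let $\beta\ge0$. Suppose that for all $s\ge1$ and $\theta,\theta'\in\Theta$,
\[
\Prob\big(\|V_\theta\|>\beta+\sqrt{s/n}\big)\le2e^{-s},\qquad
\Prob\big(\|V_\theta-V_{\theta'}\|>\operatorname{dist}(\theta,\theta')(\beta+\sqrt{s/n})\big)\le2e^{-s}.
\]
Then $\big\|\sup_\theta\|V_\theta\|\big\|_{L^p}\le C_0(\beta+\sqrt{p/n})$ for all $p\ge1$.
\end{lemma}

\begin{proof}
Put $s_k:=s+M2^k$. Apply the first hypothesis at level $s_0$ to all points of $\Theta_0$. For $k\ge1$, apply the second at level $s_k$ to all pairs in $\Theta_k\times\Theta_{k-1}$ at distance at most $3\cdot2^{-k}$. For a large enough constant $M$ of type $C_0$, the total failure probability is at most $e^{-s}$. Outside the failure event, telescoping along the nearest net points to $\theta$ gives
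\[
\sup_\theta\|V_\theta\|\le\sum_{k\ge0}3\cdot2^{-k}\big(\beta+\sqrt{s_k/n}\big)\le C_0\big(\beta+\sqrt{s/n}\big).
\]
Integrating this tail bound over $s\ge1$ proves the lemma.
\end{proof}

\end{document}
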